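\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Mean-field optimal control with stochastic leaders:\\ a proof by one contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ stochastic followers that are steered by a stochastic leader through a feedback control. Zimper, Djurdjevac, Hartmann, Sch\"utte and Djurdjevac Conrad proved that the associated cost functionals $\Gamma$-converge as $N\to\infty$ and that, on a compact state space, limits of optimal controls are optimal for the mean-field problem. We give a short, self-contained proof. The finite systems and their limit are fixed points of one family of contractions, indexed by $N\le\infty$ and the control, and a single inequality yields well-posedness, propagation of chaos and stability in the control. It follows that the cost is jointly continuous in the number of followers and the control. We assume Lipschitz coefficients, independent square-integrable initial data that are identically distributed among the followers, a continuous running cost of at most quadratic growth, and controls with common Lipschitz and growth bounds. If the class of controls is also closed and equicontinuous, optimal controls exist and converge pointwise along subsequences, even when the state space is all of $\R^d$.
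\end{abstract}

\section{Introduction}
\label{sec:intro}

A large population of interacting agents, such as a crowd, a herd or a social network, can often be influenced only through a few of its members. These are called \textit{leaders}, and the other agents \textit{followers}. To make the control problem tractable, one lets the number $N$ of followers tend to infinity and replaces them by their distribution. If the leader is subject to noise, this distribution remains random, and the limit is a conditional McKean-Vlasov stochastic differential equation (SDE). The replacement was justified by Zimper et al.~\cite{Z}. Their main theorem states that the costs $J^N$ of the finite systems $\Gamma$-converge to the cost $J=J^\infty$ of the limit \cite[Theorem 4.5]{Z}. On a compact state space they deduce that limits of optimal controls are optimal \cite[Corollary 4.6]{Z}.

The aim of this paper is to prove these results more simply. We treat $N\in\{1,2,\dots,\infty\}$ as a parameter of a fixed point problem, on the same footing as the control $u$, and show that
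\begin{equation}
\label{eq:intro}
N_k\to N,\quad u_k\to u \text{ pointwise}\qquad\Longrightarrow\qquad J^{N_k}(u_k)\to J^N(u).
\end{equation}
The hypotheses, listed in Section \ref{sec:finite}, are Lipschitz coefficients, independent square-integrable initial data with a common law for the followers, common Lipschitz and growth bounds on the controls, and a continuous running cost of at most quadratic growth. They cover the setting of \cite[Theorem 4.5]{Z}, and \eqref{eq:intro} contains both halves of $\Gamma$-convergence.

\paragraph{Literature review and our contribution}

The $\Gamma$-convergence approach to control through leaders goes back to \cite{FPR} for deterministic systems. Followers with additive noise were treated in \cite{ACS}, and followers with multiplicative and common noise in \cite{LaScala}. In these works no Brownian motion enters the equation of the leaders. Conditional propagation of chaos with a noisy major agent was established in \cite{CZ}.

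The proof in \cite{Z}, which builds on \cite{ACS,CZ}, has four stages. Well-posedness comes from a fixed point argument whose details are in \cite{CZ}. Propagation of chaos comes from a Gr\"onwall estimate, together with quoted results on exchangeability, conditional independence and empirical measures. A second Gr\"onwall estimate gives stability of the limiting system in the control. Finally, concave moduli of continuity are used to compare $J^N(u_N)$ with $J(u_N)$, and then $J(u_N)$ with $J(u)$. The first comparison needs propagation of chaos along a varying sequence of controls, and hence a law of large numbers for measures that change with $N$.

In this work the contraction estimate that constructs the solutions also compares them (Lemma \ref{lem:contraction}), so neither Gr\"onwall argument is needed. Its error term is evaluated at the limiting solution only. As a result the intermediate cost $J(u_N)$ disappears, and the law of large numbers is needed for just one fixed process (Lemma \ref{lem:lln}). We use no moduli of continuity and no exchangeability of the finite system. We also prove the law of large numbers, so no result on mean-field limits or empirical measures is quoted. The outside tools are Banach's fixed point theorem, the Arzel\`a-Ascoli theorem, and textbook facts about integration, It\^o integrals and the Wasserstein metric. Since pointwise convergence of the controls suffices in \eqref{eq:intro}, we can moreover drop the compactness of the state space for closed, equicontinuous classes of controls. This extension was left open in \cite[Section 4]{Z}.

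The individual devices are known. Driving all systems by the same noise is the synchronous coupling of \cite{Sznitman}, and weighted norms are due to Bielecki \cite{Bielecki}. The convergence of fixed points of uniform contractions is classical; see \cite{Nadler}. Closest in spirit are Tanaka \cite{Tanaka} and Coghi et al.~\cite{CDFM}, who obtain the mean-field limit for additive noise as the continuity of a fixed point in the law of the inputs. Here the noise is multiplicative and the inputs stay fixed, while the parameter is the rule by which the mean field is computed. Infinite sequences of particles are used in \cite{KX}, the product space construction of conditional laws is taken from \cite[Section 2.1.3]{CD}, and quantisation is a standard way to estimate empirical measures, see e.g.~\cite{BLG}.

\paragraph{Outline of the paper}

Section \ref{sec:finite} introduces the finite control problem and the assumptions. In Section \ref{sec:limit} we set up the contraction and derive the mean-field limit. Section \ref{sec:control} treats the costs and the optimal controls, and Section \ref{sec:conclusion} concludes. Proofs not given in the text are in the Appendix.

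\section{Optimal control for the finite system with a leader}
\label{sec:finite}

Fix $T>0$, and let $\Pt=\Pt(\R^d)$ be the separable metric space of probability measures with finite second moment under the Wasserstein distance $W_2$. Matrices carry the Frobenius norm. The followers and the leader evolve in $\R^d$ according to
\begin{equation}
\label{eq:finite}
\begin{aligned}
dX^{i,N}_t&=b(t,X^{i,N}_t,Y^N_t,\mu^N_t)\,dt+\sigma_X(t,X^{i,N}_t,Y^N_t,\mu^N_t)\,dB^i_t,\qquad i=1,\dots,N,\\
dY^N_t&=(c+u)(t,Y^N_t,\mu^N_t)\,dt+\sigma_Y(t,Y^N_t,\mu^N_t)\,dB^Y_t,
\end{aligned}
\end{equation}
with $\mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^{j,N}_t}$ and initial values $X^i_0$, $Y_0$. Given $\lambda>0$, the leader minimises
\begin{equation}
\label{eq:cost}
J^N(u):=\E\int_0^T\Big(r(Y^N_t,\mu^N_t)+\frac\lambda2|u(t,Y^N_t,\mu^N_t)|^2\Big)dt
\end{equation}
over a non-empty class $U$ of feedback controls. We make the following assumptions.

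\begin{ass}
\label{ass:lip}
There is $L>0$ such that $b,\sigma_X,c,\sigma_Y$ and all $u\in U$ are continuous in $t$ and, for each $t$, $L$-Lipschitz in their other arguments with respect to $|x-x'|+|y-y'|+W_2(\mu,\mu')$. Moreover, $|u(t,0,\delta_0)|\le L$ for all $u\in U$ and $t\le T$.
\end{ass}

\begin{ass}
\label{ass:data}
The $m$-dimensional Brownian motions $B^Y,B^1,B^2,\dots$ and the square-integrable initial values $Y_0,X^1_0,X^2_0,\dots$ are all independent, and the $X^i_0$ have a common law.
\end{ass}

\begin{ass}
\label{ass:cost}
The function $r:\R^d\times\Pt\to\R$ is continuous, and for some constant $C$ we have $|r(y,\mu)|\le C(1+|y|^2+W_2^2(\mu,\delta_0))$.
\end{ass}

We call $\xi^0=(Y_0,B^Y)$ and $\xi^i=(X^i_0,B^i)$, $i\ge1$, the \textit{inputs}. We realise them as the coordinates of a product space, and write $\omega=(\omega^0,\omega^1)$ with $\omega^0=\xi^0$ and $\omega^1=(\xi^i)_{i\ge1}$. Let $\mathcal F_t$ be generated by all inputs up to time $t$, and $\mathcal F^Y_t$ by $\xi^0$ up to time $t$, both completed. A \textit{solution} is always a continuous $(\mathcal F_t)$-adapted process whose supremum over $[0,T]$ is square integrable.

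The \textit{state space} is a closed set $D\subset\R^d$ which, for every $u\in U$, almost surely contains the trajectories of \eqref{eq:finite} and of the limiting system \eqref{eq:limit} below. The choice $D=\R^d$ is always allowed. We write $u_k\to u$ for pointwise convergence on $[0,T]\times D\times\Pt(D)$, and we identify controls that agree on this set.

\begin{remark}
\label{rem:class}
In \cite[Theorem 4.5]{Z} the cost $r$ is bounded and uniformly continuous, and the controls are products $u=h(t)f(y,\mu)$. The matrices $h$ form a bounded equicontinuous family, the vectors $f$ have a common bound and a common Lipschitz constant, and convergence of controls means uniform convergence of both factors. Such a class is equicontinuous, it satisfies Assumption \ref{ass:lip} for large $L$, and its convergence implies ours. If the coefficients and controls are given only over a compact $D$, we first extend each component by McShane's formula \cite{McShane}, which preserves Assumption \ref{ass:lip} with a larger $L$.
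\end{remark}

\section{Derivation of the mean-field limit from one contraction}
\label{sec:limit}

The limiting system is the conditional McKean-Vlasov SDE
\begin{equation}
\label{eq:limit}
\begin{aligned}
d\bar X^1_t&=b(t,\bar X^1_t,\bar Y_t,g_t)\,dt+\sigma_X(t,\bar X^1_t,\bar Y_t,g_t)\,dB^1_t,\\
d\bar Y_t&=(c+u)(t,\bar Y_t,g_t)\,dt+\sigma_Y(t,\bar Y_t,g_t)\,dB^Y_t,\qquad g_t=\Law(\bar X^1_t\,|\,\mathcal F^Y_t),
\end{aligned}
\end{equation}
started from $(X^1_0,Y_0)$. We now place \eqref{eq:finite} and \eqref{eq:limit} in one space. Write $\norm{\cdot}_2$ for the norm of $L^2(\Omega)$ and $\norm{\cdot}_{2,t}$ for that of $L^2([0,t]\times\Omega)$, and set
\[
\kappa:=\sqrt T+2,\qquad \beta:=72\kappa^2L^2,\qquad \Nb:=\{1,2,\dots,\infty\}.
\]
Let $\Hs$ be the Banach space of sequences $Z=(Z^0,Z^1,\dots)$ of continuous adapted $\R^d$-valued processes with
\[
\norm{Z}_\Hs:=\sup_{i\ge0}\ \sup_{t\le T}\ e^{-\beta t}\,\Big\lVert\sup_{s\le t}|Z^i_s|\Big\rVert_2<\infty .
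\]
The coordinate $Z^0$ plays the role of the leader. The \textit{mean field} of $Z$ at level $N\in\Nb$ is
\[
\mu^N_t[Z]:=\frac1N\sum_{j=1}^N\delta_{Z^j_t}\quad(N<\infty),\qquad\quad
\mu^\infty_t[Z](\omega^0):=\Law\big(Z^1_t(\omega^0,\cdot)\big).
\]
Since $Z^1_t$ depends only on the inputs up to time $t$, Fubini's theorem shows that $\mu^\infty_t[Z]$ is $\mathcal F^Y_t$-measurable and is the conditional law of $Z^1_t$ given $\xi^0$, hence also given $\mathcal F^Y_t$. Its paths are almost surely continuous in $\Pt$, by dominated convergence in $\omega^1$. For every $N\in\Nb$ we have
\begin{equation}
\label{eq:coupling}
\big\lVert W_2(\mu^N_t[\tilde Z],\mu^N_t[Z])\big\rVert_2\le\sup_{i\ge1}\norm{\tilde Z^i_t-Z^i_t}_2\le e^{\beta t}\norm{\tilde Z-Z}_\Hs ,
\end{equation}
because the empirical measure of the pairs $(\tilde Z^j_t,Z^j_t)$, or for $N=\infty$ the conditional law of $(\tilde Z^1_t,Z^1_t)$, couples the two measures.

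For $N\in\Nb$ and $u\in U$ define the Picard map $\Phi^{N,u}$ by
\begin{align*}
(\Phi^{N,u}Z)^0_t&:=Y_0+\int_0^t(c+u)(s,Z^0_s,\mu^N_s[Z])\,ds+\int_0^t\sigma_Y(s,Z^0_s,\mu^N_s[Z])\,dB^Y_s,\\
(\Phi^{N,u}Z)^i_t&:=X^i_0+\int_0^tb(s,Z^i_s,Z^0_s,\mu^N_s[Z])\,ds+\int_0^t\sigma_X(s,Z^i_s,Z^0_s,\mu^N_s[Z])\,dB^i_s,\quad i\ge1.
\end{align*}
All integrands are continuous and adapted. The next lemma is our only estimate on the dynamics.

\begin{lemma}
\label{lem:contraction}
Under Assumptions \ref{ass:lip} and \ref{ass:data}, $\Phi^{N,u}$ maps $\Hs$ into itself. For all $N,\tilde N\in\Nb$, $u,\tilde u\in U$ and $Z,\tilde Z\in\Hs$,
\begin{equation}
\label{eq:key}
\norm{\Phi^{\tilde N,\tilde u}\tilde Z-\Phi^{N,u}Z}_\Hs\le\tfrac12\norm{\tilde Z-Z}_\Hs+\kappa\norm{e}_{2,T},
\end{equation}
where the error
\begin{equation}
\label{eq:error}
e_t:=2L\,W_2(\mu^{\tilde N}_t[Z],\mu^N_t[Z])+\big|(\tilde u-u)(t,Z^0_t,\mu^N_t[Z])\big|
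\end{equation}
does not depend on $\tilde Z$.
\end{lemma}

The proof is in Appendix \ref{app:limit}. Equal parameters give well-posedness.

\begin{prop}
\label{prop:wp}
Under Assumptions \ref{ass:lip} and \ref{ass:data}, $\Phi^{N,u}$ has a unique fixed point $Z^{N,u}$. For $N<\infty$, its coordinates $0,\dots,N$ are the unique solution of \eqref{eq:finite}. For $N=\infty$, its coordinates $0,1$ are the unique solution of \eqref{eq:limit}.
\end{prop}

\begin{proof}
If $(\tilde N,\tilde u)=(N,u)$, then $e=0$ and Banach's theorem applies. The listed coordinates of $Z=\Phi^{N,u}Z$ form a closed system, namely \eqref{eq:finite} or \eqref{eq:limit}. Conversely, pad a solution of that system with zeros. Iterating $\Phi^{N,u}$ leaves the listed coordinates unchanged, and the iterates converge to $Z^{N,u}$.
\end{proof}

For finite $N$, the coordinates $i>N$ are spectators that feel the mean field but do not contribute to it. For $N=\infty$ we write $Z^{\infty,u}=(\bar Y,\bar X^1,\bar X^2,\dots)$. Here $\bar X^i$ solves the first equation of \eqref{eq:limit} with input $\xi^i$ and the same $(\bar Y,g)$. These copies obey a law of large numbers, which is also proved in Appendix \ref{app:limit}.

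\begin{lemma}
\label{lem:lln}
Let Assumptions \ref{ass:lip} and \ref{ass:data} hold and fix $u\in U$. For each $t$, the variables $\bar X^1_t,\bar X^2_t,\dots$ are conditionally i.i.d.\ with law $g_t$ given $\xi^0$, and
\[
\lim_{N\to\infty}\big\lVert W_2(\mu^N[Z^{\infty,u}],g)\big\rVert_{2,T}=0 .
\]
\end{lemma}

We can now let the number of followers and the control vary together.

\begin{theorem}
\label{thm:dynamics}
Let Assumptions \ref{ass:lip} and \ref{ass:data} hold. If $N_k\to N$ in $\Nb$ and $u_k\to u$ in $U$, then $Z^{N_k,u_k}\to Z^{N,u}$ in $\Hs$.
\end{theorem}

\begin{proof}
Put $Z=Z^{N,u}$, and let $e_k$ be the error \eqref{eq:error} for $(\tilde N,\tilde u)=(N_k,u_k)$. Applying \eqref{eq:key} to the two fixed points gives
\[
\norm{Z^{N_k,u_k}-Z}_\Hs\le2\kappa\norm{e_k}_{2,T}.
\]
The first term of $e_k$ vanishes if $N_k=N$. Otherwise, for large $k$, we have $N=\infty$, and this term tends to zero in $\norm{\cdot}_{2,T}$ by Lemma \ref{lem:lln}. The second term tends to zero almost everywhere. It is dominated by $2L(1+|Z^0_t|+W_2(\mu^N_t[Z],\delta_0))$, which is square integrable by \eqref{eq:coupling} with $\tilde Z=0$. Hence
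\begin{equation}
\label{eq:ek}
\norm{e_k}_{2,T}\to0,
\end{equation}
and the claim follows.
\end{proof}

\begin{remark}
The case $N_k=k$, $u_k=u$ is the propagation of chaos of \cite[Theorem 3.4]{Z}:
\[
\max_{i\le N}\E\sup_{t\le T}|X^{i,N}_t-\bar X^i_t|^2+\E\sup_{t\le T}|Y^N_t-\bar Y_t|^2\to0 .
\]
Its formulation in terms of laws follows as well. Give $(\R^d)^N$ the metric $\frac1N\sum_i|x^i-y^i|$, and let $g^N_t$ be the law of $(X^{i,N}_t)_{i\le N}$ given $\mathcal F^Y_t$. The joint conditional law of the two systems couples $g^N_t$ with $g_t^{\otimes N}$. Thus $\sup_t\E\,W_2^2(g^N_t,g_t^{\otimes N})$ is at most the maximum above, and it bounds the squared Wasserstein distance between the laws of these two random measures.
\end{remark}

\section{Optimal control for the limiting system}
\label{sec:control}

The mean-field cost $J=J^\infty$ is defined by \eqref{eq:cost} with $(\bar Y_t,g_t)$ in place of $(Y^N_t,\mu^N_t)$. Recall that $J^N$ $\Gamma$-converges to $J$ if $\liminf_NJ^N(u_N)\ge J(u)$ whenever $u_N\to u$, and every $u$ is the limit of some sequence with $J^N(u_N)\to J(u)$; see \cite{DalMaso}.

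\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:lip}--\ref{ass:cost} hold. If $N_k\to N$ in $\Nb$ and $u_k\to u$ in $U$, then
\[
\lim_{k\to\infty}J^{N_k}(u_k)=J^N(u).
\]
In particular, $J^N\xrightarrow{\Gamma}J$ on $U$, for pointwise convergence and for any stronger convergence of controls, such as uniform convergence.
\end{theorem}

The proof is in Appendix \ref{app:control}. By Remark \ref{rem:class}, this theorem contains \cite[Theorem 4.5]{Z}. For the optimal controls we call $U$ \textit{closed} if it contains every pointwise limit of a sequence of its elements.

\begin{cor}
\label{cor:opt}
Let Assumptions \ref{ass:lip}--\ref{ass:cost} hold, and let $U$ be closed and equicontinuous. The state space $D$ need not be compact. Then $J$ and every $J^N$ attain their minima on $U$, and $\min J^N\to\min J$. Every sequence of minimisers $u^*_N$ of $J^N$ has a convergent subsequence, and the limit of any such subsequence minimises $J$. If $J$ has only one minimiser, the whole sequence converges to it.
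\end{cor}

\begin{proof}
The class $U$ is equicontinuous and pointwise bounded on the separable space $[0,T]\times D\times\Pt(D)$. By the Arzel\`a-Ascoli theorem and closedness, every sequence in $U$ has a subsequence converging pointwise in $U$. For fixed $N\in\Nb$, apply this to a minimising sequence of $J^N$. Theorem \ref{thm:main} with $N_k=N$ shows that the limit is a minimiser. If $N_k\to\infty$ and $u^*_{N_k}\to u^*$, then for all $v\in U$ the same theorem gives
\[
J(u^*)=\lim_kJ^{N_k}(u^*_{N_k})\le\lim_kJ^{N_k}(v)=J(v).
\]
Every subsequence of $(u^*_N)$ has a further subsequence of this kind, which proves the remaining claims.
\end{proof}

If $D$ is compact, so is $\Pt(D)$, and pointwise convergence in an equicontinuous class is then uniform. For the product controls of Remark \ref{rem:class} we thus recover \cite[Corollary 4.6]{Z}. We read that corollary as its proof requires: the factors $f$ have common bounds, so that the Arzel\`a-Ascoli theorem applies, and the limits belong to $U$. Closedness cannot simply be omitted, since for $r=0$ and the constant controls $u\equiv a$ with $0<|a|\le1$ there is no minimiser.

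\section{Conclusion and outlook}
\label{sec:conclusion}

Under Assumptions \ref{ass:lip}--\ref{ass:cost}, the limit theory for a stochastic leader reduces to the inequality \eqref{eq:key} and a law of large numbers for one process. The common Lipschitz constant of the controls is what makes the contractions uniform, and the method says nothing about optimisation over all measurable feedbacks. On an unbounded state space we obtain pointwise, not uniform, convergence of the optimal controls, and we claim no rate. The results of \cite{Z} on the Fokker-Planck equation and on numerical methods are separate from the limit theorem and are not treated here.

\section{Appendix}

\subsection{Proofs for Section \ref{sec:limit}}
\label{app:limit}

We recall two standard facts \cite[Chapter IV]{RY}. Let $B$ be a Brownian motion, and let $\alpha,\gamma$ be continuous adapted processes. First, the Cauchy-Schwarz inequality, Doob's inequality and It\^o's isometry give, for $t\le T$,
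\begin{equation}
\label{eq:doob}
\Big\lVert\sup_{s\le t}\Big|\int_0^s\alpha_\tau\,d\tau+\int_0^s\gamma_\tau\,dB_\tau\Big|\Big\rVert_2\le\sqrt T\,\norm{\alpha}_{2,t}+2\norm{\gamma}_{2,t}.
\end{equation}
Second, both integrals are limits in probability of their left-point Riemann sums.

\begin{proof}[Proof of Lemma \ref{lem:contraction}]
Fix $i\ge0$ and put
\[
\Delta_s:=|\tilde Z^i_s-Z^i_s|+|\tilde Z^0_s-Z^0_s|+W_2(\mu^{\tilde N}_s[\tilde Z],\mu^{\tilde N}_s[Z]).
\]
In the integrands of the $i$-th coordinate, change first $\tilde Z$ to $Z$, then $\tilde N$ to $N$, and last $\tilde u$ to $u$. All coefficients, including $c+\tilde u$, are $2L$-Lipschitz. Hence the two drifts, and likewise the two diffusion coefficients, differ by at most $2L\Delta_s+e_s$. By \eqref{eq:coupling}, $\norm{\Delta_s}_2\le3e^{\beta s}\norm{\tilde Z-Z}_\Hs$. Therefore \eqref{eq:doob} yields
\[
\Big\lVert\sup_{s\le t}\big|(\Phi^{\tilde N,\tilde u}\tilde Z-\Phi^{N,u}Z)^i_s\big|\Big\rVert_2
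\le\kappa\norm{2L\Delta+e}_{2,t}
\le\frac{6\kappa L}{\sqrt{2\beta}}\,e^{\beta t}\norm{\tilde Z-Z}_\Hs+\kappa\norm{e}_{2,T}.
\]
The fraction equals $\frac12$. Multiplying by $e^{-\beta t}$ and taking the supremum over $t$ and $i$ gives \eqref{eq:key}. Finally, $\Phi^{N,u}0\in\Hs$ because its integrands are bounded, so \eqref{eq:key} with $Z=0$ and equal parameters shows that $\Phi^{N,u}\tilde Z\in\Hs$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Call $Z\in\Hs$ \textit{symmetric} if for each $t$ there are Borel maps $\psi,\phi$ such that, almost surely,
\[
Z^0_t=\psi(\xi^0),\qquad Z^i_t=\phi(\xi^0,\xi^i)\quad\text{for all }i\ge1 .
\]
Such a representation survives coordinatewise limits in probability. Indeed, the pairs $(\xi^0,\xi^i)$ have the same law, so a subsequence of maps $\phi$ that converges almost surely for $i=1$ does so for every $i$. If $Z$ is symmetric, the Riemann sums for $(\Phi^{\infty,u}Z)_t$ have this representation, since $\mu^\infty[Z]$ is a function of $\xi^0$. Hence $\Phi^{\infty,u}Z$ is symmetric. Iterating from $0$, we find that $Z^{\infty,u}$ is symmetric, which is the first claim.

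Write $\nu^N_t:=\mu^N_t[Z^{\infty,u}]$. Let $q:\R^d\to\R^d$ be a Borel map with finite range $A$, and put $\eta:=\norm{\bar X^1-q(\bar X^1)}_{2,T}$. The image $q_\#\nu$ of any $\nu\in\Pt$ satisfies $W_2^2(\nu,q_\#\nu)\le\int|x-q(x)|^2\nu(dx)$. For both $\nu=\nu^N_t$ and $\nu=g_t$, the right-hand side has expectation $\E|\bar X^1_t-q(\bar X^1_t)|^2$. Thus
\[
\norm{W_2(\nu^N,g)}_{2,T}\le2\eta+\norm{W_2(q_\#\nu^N,q_\#g)}_{2,T}.
\]
Two probability measures on $A$ can be coupled by leaving their common mass in place, so
\[
\E\,W_2^2(q_\#\nu^N_t,q_\#g_t)\le\diam(A)^2\sum_{a\in A}\E\big|\nu^N_t(q=a)-g_t(q=a)\big|\le\frac{\diam(A)^2|A|}{\sqrt N}.
\]
The last step holds because, given $\xi^0$, $\nu^N_t(q=a)$ is an average of $N$ independent Bernoulli variables with mean $g_t(q=a)$. Hence $\limsup_N\norm{W_2(\nu^N,g)}_{2,T}\le2\eta$. Now let $q$ round each coordinate towards zero to the grid $n^{-1}\mathbb Z\cap[-n,n]$. Then $|x-q(x)|\le|x|$ and $q(x)\to x$ as $n\to\infty$, so $\eta\to0$ by dominated convergence.
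\end{proof}

\subsection{Proofs for Section \ref{sec:control}}
\label{app:control}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z=Z^{N,u}$ and $Z_k=Z^{N_k,u_k}$. The arguments of the two costs are $\theta:=(Z^0,\mu^N[Z])$ and $\theta_k:=(Z_k^0,\mu^{N_k}[Z_k])$. Their distance is
\[
\rho_k:=|Z^0_k-Z^0|+W_2(\mu^{N_k}[Z_k],\mu^N[Z]).
\]
Inserting $\mu^{N_k}[Z]$ and using \eqref{eq:coupling}, Theorem \ref{thm:dynamics} and \eqref{eq:ek}, we get
\[
\norm{\rho_k}_{2,T}\le2\sqrt T\,e^{\beta T}\norm{Z_k-Z}_\Hs+\frac{1}{2L}\norm{e_k}_{2,T}\to0 .
\]
Since $|u_k(\cdot,\theta_k)-u(\cdot,\theta)|\le L\rho_k+e_k$, the controls converge in $L^2([0,T]\times\Omega)$, and so do their squared norms. As $r$ is continuous, $r(\theta_k)\to r(\theta)$ in measure. These functions are uniformly integrable, being bounded by a constant multiple of $1+|Z^0|^2+W_2^2(\mu^N[Z],\delta_0)+\rho_k^2$, which converges in $L^1$. Their integrals therefore converge, and $J^{N_k}(u_k)\to J^N(u)$.

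With $N_k=k$, this gives the liminf inequality and shows that the constant sequence $u_k=u$ is a recovery sequence.
\end{proof}

\end{document}
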